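\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\Large\textbf{A Pesin Formula for Propagation of Chaos and Filtering of Elliptic McKean-Vlasov Equations on the Torus}}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
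\end{center}

\begin{abstract}
Particle filters for a McKean-Vlasov stochastic differential equation (SDE) replace the unknown law of the signal by a cloud of $N$ interacting particles. We determine the long-run cost of this replacement, for smooth elliptic equations on the torus with a smooth, positive and identifiable observation density. Suppose that $k$ particles are observed, where $N^\gamma\le k=o(N)$ for some $\gamma>0$. Then the relative entropy per unit time of the exact law of the data, with respect to its particle approximation, converges to the sum of the positive Lyapunov exponents of the flow of laws. Here the horizon tends to infinity first, along any sequence on which the time averages of the flow converge, and then $N\to\infty$. No stability, hyperbolicity or gradient structure is assumed. If the diffusion coefficient does not depend on the law, the formula also holds for the paths of $k$ members of the usual particle system. Propagation of chaos in entropy per unit time is then uniform in the horizon, for all $k=o(N)$, if and only if no exponent is positive. For one observed particle, we show that a filter driven by an independent cloud is consistent in the long run only if the flow concentrates at a single law. Weighting the clouds by the data gives consistency in time average whenever no exponent is positive.
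\end{abstract}

\section{Introduction}

Let $\T=(\R/2\pi\mathbb{Z})^d$ and let $X_t\in\T$ solve the McKean-Vlasov SDE
\begin{equation}\label{eq:sde}
dX_t=a\big(X_t,\overline{\xi}(X_t,\mu_t)\big)dt+b\big(X_t,\overline{\xi}(X_t,\mu_t)\big)dW_t,
\qquad \overline{\xi}(x,\nu)=\int_\T\xi(x,y)\nu(dy).
\end{equation}
Here $\mu_t$ is the law of $X_t$, $W$ is a Brownian motion in $\R^d$, $\xi:\T^2\to\R^q$, $a:\T\times\R^q\to\R^d$ and $b:\T\times\R^q\to\R^{d\times d}$. The process is measured with noise at integer times, and one wants its conditional law given the measurements so far.

Awadelkarim and Jasra \cite{aj} constructed particle filters and multilevel particle filters for this problem. Following \cite{dosreis}, they estimate $\mu_t$ by an auxiliary cloud of interacting particles, which is simulated without reference to the data. They prove error bounds at each fixed time, and suggest that the variance may be controlled uniformly in time. A filter is meant to run indefinitely, so their construction raises a basic question. For which equations can a finite cloud stand in for the law forever, and what is lost when it cannot?

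This is a question about propagation of chaos. On a bounded time interval, any $k=o(N)$ of the $N$ particles are close in relative entropy to independent solutions of \eqref{eq:sde}; see \cite{bz}, and \cite{lacker} for sharp rates and for both orders of the entropy. The time-uniform estimates that we know of rely on weak interaction, convexity or a related stability property \cite{crw,dt,llf}. For the synchronized Kuramoto model, which has a circle of equilibria, the phase of the cloud diffuses on the time scale $N$ \cite{bgp}, and the uniform estimates of \cite{dt} concern rotation-invariant statistics. Metastable systems are studied in \cite{banerjee,monmarche}. Large deviation theory \cite{bs,dg} works at a scale of order $N$ per unit time, on which every orbit of the limiting equation has zero cost.

We work at the scale of order one per unit time, where the question has an exact answer for every orbit. Let $H_T(k,N)$ be the relative entropy of the law of the data from $k$ independent copies of \eqref{eq:sde}, up to time $T$, with respect to its approximation by a cloud of size $N$. Let $\Lambda$ be the sum of the positive Lyapunov exponents of the deterministic flow $\mu_0\mapsto\mu_t$, averaged along the orbit. For smooth elliptic coefficients and a smooth, positive, identifiable observation density, we prove the following.
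\begin{itemize}
\item If $N^\gamma\le k=o(N)$ for some $\gamma>0$, then $H_T(k,N)/T\to\Lambda$ as first $T\to\infty$ and then $N\to\infty$. The horizon runs along any sequence on which the time averages of the orbit converge. The limit depends neither on $k$ nor on the observation noise. When $b$ does not depend on the law, the formula also holds for complete paths of the usual particle system.
\item $\sup_T H_T(k,N)/T\to0$ for all $k=o(N)$ if and only if $\Lambda=0$ along all such sequences.
\item For $k=1$, the filter driven by an independent cloud is consistent in the long run if and only if the orbit and the stationary cloud concentrate at one common law. The filter that weights clouds by the likelihood is consistent in time average, uniformly in the horizon, whenever no exponent is positive.
\end{itemize}
Entropy per unit time is a weaker notion of accuracy than those in \cite{crw,dt,llf}, and we give no rate in $N$. In return, the results cover multiple equilibria, oscillations and chaos, and they identify the error when it does not vanish.

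The sum of the positive exponents is familiar from Pesin's entropy formula \cite{pesin}. That formula requires a smooth invariant measure, or more generally a Sinai-Ruelle-Bowen measure, and ours has no such restriction. The closest precedents are Kifer's escape rates for small perturbations of finite-dimensional hyperbolic systems \cite{kifer81,kifer90}, and the information rates of unstable linear systems in filtering and control \cite{mn,ne}. Our lower bound adapts the log-determinant reasoning of the linear theory. It removes the need for uniform hyperbolicity by the mechanism of the avalanche principle \cite{gs}. Our upper bound uses Gaussian fluctuations in negative Sobolev spaces, as in \cite{fm}.

Section \ref{sec:approach} defines the models and the filters. Section \ref{sec:theory} states the theorems and Section \ref{sec:examples} applies them. All proofs are in the Appendix.

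\section{Approach}\label{sec:approach}

\subsection{State-Space Model}

Write $\cP$ for the probability measures on $\T$ and fix any initial law $\mu_0\in\cP$. We abbreviate $a(x,\nu)=a(x,\overline{\xi}(x,\nu))$, and similarly for $b$. Given the signal, the observations $Y_1,Y_2,\dots\in\mathsf{Y}$ are independent, and $Y_t$ has density $G(X_t,\cdot)$ with respect to a probability measure $dy$. Put $\nu G(dy)=\nu(G(\cdot,y))dy$ and $Gg(x)=\int G(x,y)g(y)dy$.

For a continuous path $(\nu_t)$ in $\cP$, consider the ordinary diffusion with coefficients $a(\cdot,\nu_t)$, $b(\cdot,\nu_t)$ and initial law $\mu_0$. Denote its transition kernels by $P^\nu_{u,t}$, the law of its observations $Y_{1:T}$ by $p_T^\nu$, and its filter by $\pi^\nu_t$. The exact law of the data is $p_T^\mu$ and the exact filter is $\pi_t=\pi_t^\mu$.

\subsection{Approximating the Law}

The \emph{cloud} is the system
\begin{equation}\label{eq:cloud}
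dX^i_t=a(X^i_t,m_t)dt+b(X^i_t,m_t)dW^i_t,\qquad m_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},
\end{equation}
with independent Brownian motions and independent initial positions of law $\mu_0$. We observe $k\le N$ \emph{tagged} particles, with conditionally independent noises, in one of two ways.
\begin{itemize}
\item In the \emph{driven model} the tagged particles are additional to the cloud. They have their own initial positions and Brownian motions, and use the coefficients $a(\cdot,m_t)$, $b(\cdot,m_t)$. For $k=1$ this is the construction of \cite{aj}, before time discretization.
\item In the \emph{exchangeable model} the tagged particles are $X^1,\dots,X^k$.
\end{itemize}
In either case let $p_T^{k,N}$ be the law of all observations up to time $T\in\mathbb{N}$. With $\KL$ denoting relative entropy, set
$$
H_T(k,N)=\KL\big((p_T^\mu)^{\otimes k}\,\big|\,p_T^{k,N}\big).
$$
By the chain rule, $H_T(k,N)/T$ is the average error of the one-step forecasts made by the particle model, when the data come from the exact model. In the exchangeable model we also write $H_T^{\mathrm{path}}(k,N)$ for the relative entropy of $k$ independent paths of \eqref{eq:sde} on $[0,T]$ with respect to the law of $(X^1,\dots,X^k)$.

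\subsection{Two Filters}

Take the driven model with $k=1$. The \emph{unweighted filter} is $\pi_t^m$, computed from one realization of the cloud that is independent of the data. It is the continuous-time version of the target of the particle filter in \cite{aj}. The \emph{weighted filter} is
$$
\overline{\pi}_t^N=\frac{\E[p_t^m(y_{1:t})\,\pi_t^m]}{\E[p_t^m(y_{1:t})]},
$$
where $p^m_t(\cdot)$ is the density of $p^m_t$ and the expectations are over the cloud. It is the conditional law of the tagged particle given the data in the driven model. As explained in \cite{aj}, individual filter particles cannot be used to estimate $\mu_t$. The weighted filter respects this, because it selects among entire clouds. For either filter, define
$$
\mathcal{E}_T(\widetilde{\pi})=\frac1T\sum_{t=1}^T\E\|\widetilde{\pi}_t-\pi_t\|_{\TV},
$$
where the data have their exact law.

\section{Theoretical Analysis}\label{sec:theory}

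\subsection{Notation}

For $r\in\mathbb{Z}$ let $\sH^r$ be the Sobolev space with norm $\|f\|_r^2=\sum_{n\ne0}|n|^{2r}|\hat f(n)|^2$ and inner product $(\cdot,\cdot)_r$. Functions are taken modulo constants and paired with distributions of mass zero, so that $|\langle e,f\rangle|\le\|e\|_{-r}\|f\|_r$. Fix $s=2d+4$ and write $\|\cdot\|=\|\cdot\|_{-s}$. The distance $\|\nu-\nu'\|$ metrizes weak convergence on the compact space $\cP$.

Let $\Phi_t$ be the flow of laws, so that $\mu_t=\Phi_t\mu_0$. For $\ell\in\mathbb{N}$, its derivative $A_\ell(\nu)=D\Phi_\ell(\nu)$ is a compact operator on $\sH^{-s}$ (Lemma \ref{lem:flow}). For a compact operator $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$
v(A)=\sum_i\log^+\sigma_i(A)=\max_{p\ge0}\log\|\wedge^pA\|,\qquad v_\ell(\nu)=v(A_\ell(\nu)).
$$

Let $\rho_T=T^{-1}\sum_{t=1}^T\delta_{\mu_t}$. Every limit point $\rho$ of this sequence is $\Phi_1$-invariant. By Kingman's theorem applied to the exterior powers, the Lyapunov exponents $\lambda_i=\lim_\ell\ell^{-1}\log\sigma_i(A_\ell)\in[-\infty,\infty)$ exist $\rho$-almost everywhere and are invariant; see also \cite{ruelle}. Lemma \ref{lem:flow} and dominated convergence give
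\begin{equation}\label{eq:Lambda}
\Lambda(\rho):=\int\sum_i\lambda_i^+\,d\rho=\lim_{\ell\to\infty}\frac{\rho(v_\ell)}{\ell}=\inf_{\ell}\frac{\rho(v_\ell)}{\ell}<\infty.
\end{equation}
Write $\overline{\Lambda}$ for the supremum of $\Lambda(\rho)$ over the limit points $\rho$.

The cloud is an elliptic diffusion on a compact space. Hence the law of $m_t$ converges in total variation as $t\to\infty$, and we call the limit $\Pi_N$.

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] The functions $a,b,\xi$ are infinitely differentiable, and $b(x,z)$ is invertible for all $(x,z)$.
\item[(\textbf{A2})] $\inf G>0$, and $G$ and each of its $x$-derivatives are bounded on $\T\times\mathsf{Y}$.
\item[(\textbf{A3})] The map $\nu\mapsto\nu G$ is injective on $\cP$.
\item[(\textbf{E})] $b(x,z)$ does not depend on $z$.
\end{itemize}
Additive wrapped Gaussian noise of any positive variance satisfies (A2-3). Assumption (E) is used only for the exchangeable model.

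\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Assume (A1-3), and in the exchangeable model also (E). Let $T_j\to\infty$ be such that $\rho_{T_j}\to\rho$, and let $k_N=o(N)$. Then
$$
\limsup_{N\to\infty}\limsup_{j\to\infty}\frac{H_{T_j}(k_N,N)}{T_j}\le\Lambda(\rho).
$$
If in addition $k_N\ge N^\gamma$ for some $\gamma>0$, then
\begin{equation}\label{eq:pesin}
\lim_{N\to\infty}\limsup_{j\to\infty}\left|\frac{H_{T_j}(k_N,N)}{T_j}-\Lambda(\rho)\right|=0.
\end{equation}
Under (A1) and (E), both statements also hold for $H^{\mathrm{path}}$.
\end{theorem}

\begin{cor}\label{cor:iff}
Assume (A1-3), and in the exchangeable model also (E). The following are equivalent:
\begin{itemize}
\item[(i)] $\overline{\Lambda}=0$;
\item[(ii)] $\sup_{T\ge1}H_T(k_N,N)/T\to0$ for every sequence $k_N=o(N)$;
\item[(iii)] this limit holds for one sequence with $N^\gamma\le k_N=o(N)$, for some $\gamma>0$.
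\end{itemize}
Under (A1) and (E), the same is true for $H^{\mathrm{path}}$.
\end{cor}

The same number is the rate at which the cloud loses the law.

\begin{theorem}\label{thm:tube}
Assume (A1), and let $T_j\to\infty$ be such that $\rho_{T_j}\to\rho$. If $\sqrt N r_N\to\infty$ and $r_N\le N^{-\gamma}$ for some $\gamma>0$, then
$$
\lim_{N\to\infty}\limsup_{j\to\infty}\left|\frac1{T_j}\log\PP\Big(\sup_{t\le T_j}\|m_t-\mu_t\|\le r_N\Big)+\Lambda(\rho)\right|=0.
$$
\end{theorem}

\begin{theorem}\label{thm:filter}
Assume (A1-3).
\begin{itemize}
\item[(a)] $\lim_N\limsup_T\mathcal{E}_T(\pi^m)=0$ if and only if there is $\mu_*\in\cP$ such that $\rho_T\to\delta_{\mu_*}$ and $\Pi_N\to\delta_{\mu_*}$.
\item[(b)] If $\overline{\Lambda}=0$, then $\lim_N\sup_{T\ge1}\mathcal{E}_T(\overline{\pi}^N)=0$.
\end{itemize}
\end{theorem}

\subsection{Comments on Scope and Computational Cost}

Some growth of $k_N$ is needed in \eqref{eq:pesin}. Indeed $H_T(k,N)\le kT\log(\sup G/\inf G)$, and for fixed $k$ this rate is small when the observations are weak. We do not know how far the condition $k_N\ge N^\gamma$ can be relaxed, and we do not claim a converse to Theorem \ref{thm:filter}(b). Section \ref{sec:examples} shows that the formula for paths fails at $k=N$.

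The weighted filter is a marginal of the ordinary filter of a diffusion on $\T^{N+1}$. It can therefore be approximated by a bootstrap particle filter in which each sample carries its own cloud. For fixed $N$, the transition density and the likelihood are bounded above and below. With exact transitions, the Monte Carlo error is then uniform in time \cite[Chapter 7]{delmoral}. The constant obtained in this way may grow exponentially with $N$, so we make no complexity claim. Theorem \ref{thm:filter}(a), in contrast, describes an error in the target of the particle filter, which additional filter particles cannot remove.

\section{Examples}\label{sec:examples}

\subsubsection*{Kuramoto Model}

On the circle, with constants $\theta\in\R$ and $\kappa>1$, consider
$$
dX_t=\Big(\theta+\kappa\int\sin(y-X_t)\mu_t(dy)\Big)dt+dW_t.
$$
This is the attractive version of the first test model in \cite{aj}. Rotations are isometries of $\sH^{-s}$ that commute with the flow, so the functions $v_\ell$ do not depend on $\theta$.

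Suppose that $\int e^{ix}\mu_0(dx)\ne0$, as is the case for a deterministic starting point. For $\theta=0$ the orbit approaches a circle of non-uniform equilibria, and the linearized generator at each of them has spectrum in $(-\infty,0]$ \cite[Propositions 4.1 and 4.4, Theorem 4.5]{gpp}. Thus $\overline{\Lambda}=0$ for every $\theta$, and Corollary \ref{cor:iff}(ii) and Theorem \ref{thm:filter}(b) apply. However, $\Pi_N$ is rotation invariant, so it cannot concentrate at a non-uniform law. By Theorem \ref{thm:filter}(a), the unweighted filter is not consistent in the long run.

If $\int e^{ix}\mu_0(dx)=0$, the interaction vanishes and $\mu_t$ tends to the uniform law. There the positive exponents are $(\kappa-1)/2$, with multiplicity two, so the limit in \eqref{eq:pesin} is $\kappa-1$. For comparison, when $\mu_0$ is uniform, Girsanov's theorem gives $H_T^{\mathrm{path}}(N,N)/T=\kappa^2(1-1/N)/4$.

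\subsubsection*{A Model with Prescribed Dynamics}

Take $d=1$, $b=1$ and $\xi(x,y)=\chi(y)=(\sqrt2\cos jy)_{j\le q}$. Let $F$ be a smooth vector field with compact support in the ball $|z|<1/(4\sqrt q)$. On this ball set
$$
a(x,z)=\frac{\frac12z\cdot\chi'(x)-F(z)\cdot\int_0^x\chi(y)dy}{1+z\cdot\chi(x)},
$$
and extend $a$ smoothly. The densities $(1+z_t\cdot\chi)/2\pi$ solve the Fokker-Planck equation whenever $\dot z_t=F(z_t)$. Along these orbits, $\Lambda(\rho)$ is at least the averaged sum of the positive exponents of $F$. In particular, (A1) includes chaotic flows that are not uniformly hyperbolic.

\appendix
\section{Proofs}

\subsection{Structure}

Sections \ref{app:notation} and \ref{app:basic} collect estimates for the cloud and for the linearized flow. Section \ref{app:tube} shows that the cloud can follow an orbit within $\mathcal{O}(N^{-1/2})$ at an entropy cost close to $\Lambda$ per unit time. Section \ref{app:upper} turns this into an upper bound on $H_T$. Section \ref{app:lower} shows that following the orbit to any polynomial accuracy costs at least $\Lambda$, and that the data force the cloud to do so. The theorems are deduced in the last two sections. Assumption (A1) is in force throughout, as are (A2-3) whenever observations appear.

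\subsection{Notation}\label{app:notation}

The constants $c,C>0$ may change from line to line. They depend on the model and on any displayed subscripts, but not on $N$, $k$, $T$ or initial conditions. We write $\PP$ for the law of the particle model, $(\cF_t)$ for its filtration, and $e_t=m_t-\mu_t$. We often use the entropy inequality
\begin{equation}\label{eq:dv}
\E_\Q[F]\le\KL(\Q|\PP)+\log\E_\PP[e^F].
\end{equation}

Let $\cL^zf(x)=a(x,z)\cdot\nabla f(x)+\frac12\mathrm{tr}\big(bb^\top(x,z)\nabla^2f(x)\big)$. For $\nu\in\cP$ define $\cL_\nu f(x)=\cL^{\overline{\xi}(x,\nu)}f(x)$ and
$$
\cB_\nu f(y)=\int\xi(x,y)\cdot\nabla_z\cL^zf(x)\big|_{z=\overline{\xi}(x,\nu)}\,\nu(dx),\qquad
\Gamma_\nu(f)=\nu\big(|b(\cdot,\nu)^\top\nabla f|^2\big).
$$
The coefficients of $\cL_\nu$ are uniformly elliptic. In each $C^j(\T)$ they are bounded, and they are Lipschitz in $\nu$ for $\|\cdot\|$. Classical parabolic theory \cite{aronson,friedman} gives the following, uniformly over continuous paths $(\nu_t)$.
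\begin{itemize}
\item[(P1)] For $t-u\ge1/4$, $P^\nu_{u,t}$ has a density that is bounded below by $c$ and bounded in each $C^j(\T^2)$.
\item[(P2)] $\|P^\nu_{u,t}f\|_r\le C_re^{-c(t-u)}\|f\|_r$ for $r\ge0$ and $u\le t$.
\item[(P3)] $-2(f,\cL_\nu f)_s\ge c\|f\|_{s+1}^2-C\|f\|_1^2$.
\end{itemize}
The decay in (P2) follows from (P1) by Doeblin's argument. Estimate (P3) is G\aa rding's inequality combined with interpolation.

Let $\cK=\Phi_1(\cP)$. This set is forward invariant. By (P1), its elements have uniformly smooth densities that are bounded below. For every $\nu\in\cP$ we have $\|\cB_\nu f\|_r\le C_r\|f\|_s$. For $\mu\in\cK$ one can integrate by parts, which gives
\begin{equation}\label{eq:B}
\|\cB_\mu f\|_r\le C_r\|f\|_1,\qquad c\|f\|_1^2\le\Gamma_\mu(f)\le C\|f\|_1^2.
\end{equation}
Together with (P3), this yields a constant $c_0>0$ such that
\begin{equation}\label{eq:garding}
-2c_0\big(f,(\cL_\mu+\cB_\mu)f\big)_s\ge c\|f\|_{s+1}^2-\Gamma_\mu(f),\qquad\mu\in\cK.
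\end{equation}

\subsection{Bounds on the Cloud and the Linearized Flow}\label{app:basic}

Let $S$ be either the cloud or the set $I$ of tagged particles, and let $m^S_t$ be its empirical measure. By It\^o's formula,
$$
m_t^S(f)=m_0^S(f)+\int_0^tm_u^S(\cL_{m_u}f)du+\langle M_t^S,f\rangle
$$
for a martingale $M^S$. For $n\in\mathbb{N}_0$ and $t\in[n,n+1]$ put
$$
\zeta_n^S=\sup_{u\in[n,n+1]}\|M_u^S-M_n^S\|_{3-s},\qquad Z_{n,t}^S=m_t^S-m_n^SP^m_{n,t}.
$$
The kernel $P^m$ is formed from the realized path of the cloud. We omit the superscript $S$ when $S$ is the cloud.

\begin{lem}\label{lem:noise}
\begin{itemize}
\item[(i)] $\|Z^S_{n,t}\|_{1-s}\le C\zeta_n^S$ and $\E[\exp(c|S|(\zeta_n^S)^2)\,|\,\cF_n]\le C$. Consequently, for any probability $\Q$,
$$
\E_\Q\sum_{n<T}(\zeta_n^S)^2\le C\,\frac{\KL(\Q|\PP)+T}{|S|}.
$$
\item[(ii)] Let $\nu_t=\Phi_{t-n}\nu_n$. For $r\in\{s-1,s\}$,
$$
\sup_{t\in[n,n+1]}\|m_t-\nu_t\|_{-r}\le C(\|m_n-\nu_n\|_{-r}+\zeta_n).
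$$
\item[(iii)] If also $\nu_n\in\cK$, then $\|m_{n+1}-\nu_{n+1}-Z_{n,n+1}\|_0\le C(\|m_n-\nu_n\|+\zeta_n)$.
\item[(iv)] $\|\Phi_u\nu-\Phi_u\nu'\|\le C\|\nu-\nu'\|$ for $u\le1$, and $\|\Phi_u\nu-\Phi_u\nu'\|_0\le C\|\nu-\nu'\|$ for $u\in[\frac12,1]$. In particular $\cK$ is compact.
\end{itemize}
\end{lem}

\begin{proof}
Put $f_u=P^m_{u,t}f$ and $\widetilde M_u=M_u^S-M_n^S$. The process $m_u^S-\widetilde M_u$ is differentiable in time, so ordinary calculus gives, path by path,
$$
\langle Z^S_{n,t},f\rangle=\langle\widetilde M_t,f\rangle+\int_n^t\langle\widetilde M_u,\cL_{m_u}f_u\rangle du.
$$
The first bound follows from (P2). Since $s-4>d/2$, the process $\widetilde M$ is a continuous martingale in $\sH^{3-s}$ whose quadratic variation is at most $C/|S|$. The dimension-free Gaussian tail bound for such martingales \cite{ks} gives the exponential moment. Iterated conditioning and \eqref{eq:dv} complete the proof of (i).

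Differentiating $\nu_u(f_u)$ gives
\begin{equation}\label{eq:duhamel}
\langle m_t-\nu_t-Z_{n,t},f\rangle=\langle m_n-\nu_n,f_n\rangle+\int_n^t\nu_u\big((\cL_{m_u}-\cL_{\nu_u})f_u\big)du.
\end{equation}
The integrand is bounded by $C\|m_u-\nu_u\|\,\|f\|_{s-1}$, so Gronwall's lemma proves (ii). If $\nu_n\in\cK$, integration by parts improves this bound to $C\|m_u-\nu_u\|\,\|f\|_0$. For $t=n+1$ we also have $\|f_n\|_s\le C\|f\|_0$ by (P1). This proves (iii).

Identity \eqref{eq:duhamel} remains true when $m$ is replaced by a second orbit and $Z$ by zero. This gives the first bound in (iv). For the second, argue as for (iii) on the interval $[\frac14,u]$, where both orbits are smooth.
\end{proof}

Given an orbit $\nu_u=\Phi_u\nu$, let $f_u=V^\nu_{u,t}f$ solve the backward equation $\partial_uf_u+(\cL_{\nu_u}+\cB_{\nu_u})f_u=0$ with $f_t=f$. Equivalently,
\begin{equation}\label{eq:V}
f_u=P^\nu_{u,t}f+\int_u^tP^\nu_{u,w}\cB_{\nu_w}f_w\,dw.
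\end{equation}
For smooth $f$, It\^o's formula reads
\begin{equation}\label{eq:ito}
d\langle m_u-\nu_u,f_u\rangle=R_u(f_u)du+\frac1N\sum_{i=1}^N\nabla f_u(X^i_u)^\top b(X_u^i,m_u)dW_u^i,
\end{equation}
where $R_u(f)=m_u((\cL_{m_u}-\cL_{\nu_u})f)-\langle m_u-\nu_u,\cB_{\nu_u}f\rangle$. Write $m_u=\nu_u+(m_u-\nu_u)$ in the first term and apply Taylor's formula in $z$. Since the Sobolev spaces involved are algebras, for $r\in\{s-1,s\}$ we obtain
\begin{equation}\label{eq:rem}
|R_u(f)|\le C\|m_u-\nu_u\|_{-r}^2\|f\|_{r+2},\qquad
|\Gamma_{m_u}(f)-\Gamma_{\nu_u}(f)|\le C\|m_u-\nu_u\|_{-r}\|f\|_{r+1}^2.
\end{equation}

\begin{lem}\label{lem:flow}
For $\ell\in\mathbb{N}$, the derivative $A_\ell(\nu)$ of $\Phi_\ell$ along segments of $\cP$ is the transpose of $V^\nu_{0,\ell}:\sH^s\to\sH^s$. The following hold for all $\mu,\nu,\nu'\in\cP$.
\begin{itemize}
\item[(i)] $\sigma_i(A_1(\nu))\le Ci^{-2}$, $v_{\ell+\ell'}\le v_\ell+v_{\ell'}\circ\Phi_\ell$ and $v_\ell\le C\ell$. There is $p_0$, independent of $\ell$ and $\nu$, with $\sigma_{p_0}(A_\ell(\nu))\le1$.
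\item[(ii)] $\|A_\ell(\nu)-A_\ell(\nu')\|+|v_\ell(\nu)-v_\ell(\nu')|\le e^{C\ell}\|\nu-\nu'\|$.
\item[(iii)] $\|\Phi_\ell\nu-\Phi_\ell\nu'-A_\ell(\mu)(\nu-\nu')\|\le e^{C\ell}\max\{\|\nu-\mu\|,\|\nu'-\mu\|\}\,\|\nu-\nu'\|$.
\end{itemize}
\end{lem}

\begin{proof}
Equations \eqref{eq:ito} and \eqref{eq:rem} hold, without the martingale, for a second orbit in place of $m$. With Lemma \ref{lem:noise}(iv), this identifies the derivative when it is tested against smooth functions.

By \eqref{eq:V}, (P1), (P2) and Gronwall's lemma, $\|V^\nu_{u,1}f\|_r\le C_r\|f\|_s$ for all $r$ and $u\le1/2$. Taking $u=0$ and $r=s+2d$ gives the bound on $\sigma_i(A_1)$. Hence $\|\wedge^{p_0}A_1\|\le1$ for some $p_0$. The rest of (i) follows from the chain rule and the submultiplicativity of $\|\wedge^p\cdot\|$.

For (ii), first let $\ell=1$ and $f_u=V^\nu_{u,1}f$. By (P3), $\int_0^1\|f_u\|_{s+1}^2du\le C\|f\|_s^2$. The difference $f_u-V^{\nu'}_{u,1}f$ solves the backward equation along the orbit of $\nu'$, with zero terminal value and source
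$$
g_u=(\cL_{\nu_u}-\cL_{\nu'_u})f_u+(\cB_{\nu_u}-\cB_{\nu'_u})f_u.
$$
In $\sH^{s-1}$, the first term is at most $C\|\nu-\nu'\|\,\|f_u\|_{s+1}$. The second is at most $C\|\nu-\nu'\|\,\|f\|_s$. For $u\le1/2$ this uses the smoothness of $f_u$, and for $u\ge1/2$ it uses the $\sH^0$ bound in Lemma \ref{lem:noise}(iv). The energy estimate from (P3) then bounds the difference at time zero by $C\|\nu-\nu'\|\,\|f\|_s$. The chain rule extends this to all $\ell$. By (i), the difference of the values of $v_\ell$ is at most $p_0\|A_\ell(\nu)-A_\ell(\nu')\|$.

Finally, (iii) follows from (ii) by integrating the derivative along the segment from $\nu'$ to $\nu$.
\end{proof}

\subsection{The Probability of Following an Orbit}\label{app:tube}

For $\mu\in\cK$ and $L\in\mathbb{N}$, let $\Xi_L(\mu)$ be the centered Gaussian vector in $\sH^{-s}$ with
$$
\E\langle\Xi_L(\mu),f\rangle^2=q_L(f):=\int_0^L\Gamma_{\Phi_u\mu}(V^\mu_{u,L}f)du,
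$$
and let $Q_L(\mu)$ be its covariance operator. By \eqref{eq:B} and \eqref{eq:V}, $q_L(f)\le C_L\|f\|_1^2$. Thus the $i$th eigenvalue of $Q_L(\mu)$ is at most $C_Li^{-4}$. Splitting the integral gives
\begin{equation}\label{eq:Q}
Q_{t+\ell}(\mu)=A_\ell(\Phi_t\mu)Q_t(\mu)A_\ell(\Phi_t\mu)^*+Q_\ell(\Phi_t\mu).
\end{equation}

\begin{lem}\label{lem:gauss}
Let $\ell\in\mathbb{N}$ and $R\ge2$. There is $L\in\mathbb{N}$ such that, for all $\mu\in\cK$ and $\|x\|\le R$,
$$
\PP\big(\|A_L(\mu)x+\Xi_L(\mu)\|<2\big)\ge4e^{-w(\mu)},\qquad
w(\mu):=\frac1\ell\sum_{t=0}^{L-1}\big(v_\ell(\Phi_t\mu)+2\big).
$$
\end{lem}

\begin{proof}
For a positive trace-class operator $Q$, put $D(Q)=\frac12\log\det(\mathrm{Id}+Q)$. Then
\begin{equation}\label{eq:D}
D(Q+Q')\le D(Q)+D(Q'),\qquad D(AQA^*)\le D(Q)+v(A).
\end{equation}
The first inequality follows by factoring out $\mathrm{Id}+Q$. The second follows from $\det(\mathrm{Id}+Q)=\sum_p\mathrm{tr}\wedge^pQ$.

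Choose $\alpha=\alpha(\ell)>0$ such that $D(\alpha Q_{\ell'})\le1$ on $\cK$ for all $\ell'\le\ell$. Cut $[0,L-1]$ at the integers in one residue class modulo $\ell$. By \eqref{eq:Q} and \eqref{eq:D}, a complete piece starting at $t$ increases $D(\alpha Q)$ by at most $v_\ell(\Phi_t\mu)+1$. The two end pieces add at most $C\ell$. Averaging over the residue classes gives
$$
D(\alpha Q_{L-1})\le w(\mu)-L/\ell+C\ell.
$$
We use the last unit of time to change the scale. With $A_1$ and $Q_1$ evaluated at $\Phi_{L-1}\mu$, the decay of their singular values gives
$$
D(L^2Q_L)\le D(\alpha Q_{L-1})+v(L\alpha^{-1/2}A_1)+D(L^2Q_1)\le w(\mu)-L/\ell+C_\ell\sqrt L.
$$
Now $\E\exp(-L^2\|\Xi_L\|^2/2)=\exp(-D(L^2Q_L))$ and $w\le CL$. For large $L$ it follows that
\begin{equation}\label{eq:ball}
\PP(\|\Xi_L\|<1)\ge e^{-D(L^2Q_L)}-e^{-L^2/2}\ge\tfrac12\exp\big(-w(\mu)+L/\ell-C_\ell\sqrt L\big).
\end{equation}

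It remains to treat the mean. Write $A_Lx=xP^\mu_{0,L}+g$. By (P2), the first term has norm at most one when $L$ is large. By \eqref{eq:V}, (P2) and \eqref{eq:B},
$$
|\langle g,f\rangle|\le CR\int_0^Le^{-cu}\,\Gamma_{\Phi_u\mu}(V^\mu_{u,L}f)^{1/2}du\le CR\,q_L(f)^{1/2}.
$$
So $g$ has Cameron-Martin norm at most $CR$, for every $L$. The Cameron-Martin formula and the symmetry of the ball give $\PP(\|g+\Xi_L\|<1)\ge e^{-CR^2}\PP(\|\Xi_L\|<1)$. Combine this with \eqref{eq:ball}, and take $L$ so large that $L/\ell\ge C_\ell\sqrt L+CR^2+\log8$.
\end{proof}

Define $J_T(N,K)=-\log\PP\big(\sup_{t\le T}\|e_t\|\le K/\sqrt N\big)$.

\begin{lem}\label{lem:follow}
For every $\ell\in\mathbb{N}$ there are $K\ge1$, $N_0$ and $C_\ell$ such that, for all $N\ge N_0$ and $T\in\mathbb{N}$,
$$
J_T(N,K)\le\frac T\ell\big(\rho_T(v_\ell)+2\big)+C_\ell.
$$
\end{lem}

\begin{proof}
We have $\E\|e_0\|^2\le C/N$. By Lemma \ref{lem:noise} there is therefore $R\ge2$ with $J_1(N,R)\le\log2$ for all $N$. Take $L$ and $w$ from Lemma \ref{lem:gauss}.

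Start the cloud from a deterministic configuration with $\sqrt N\|m_0-\mu\|\le R$, where $\mu\in\cK$. We claim that, for all large $N$ and all such starting points,
\begin{equation}\label{eq:block}
\PP\big(\sqrt N\|m_L-\Phi_L\mu\|<2\big)\ge2e^{-w(\mu)}.
\end{equation}
Otherwise there is a sequence of counterexamples with $N\to\infty$, $\mu^N\to\mu$ in $\cK$, and $\sqrt N(m_0-\mu^N)\to x$ weakly in $\sH^{-s}$. Put $E_u=\sqrt N(m_u-\Phi_u\mu^N)$. Lemma \ref{lem:noise} gives
\begin{equation}\label{eq:mom}
\E\sup_{u\le L}\|E_u\|^2+\E\|E_L\|_{1-s}^2\le C_LR^2.
\end{equation}
In particular, $E_L$ is tight in $\sH^{-s}$. Multiply \eqref{eq:ito} by $\sqrt N$, for a fixed smooth $f$. By \eqref{eq:rem} and \eqref{eq:mom}, the remainder tends to zero and the quadratic variation tends to $q_L(f)$, both in probability. The initial term tends to $\langle A_L(\mu)x,f\rangle$. The martingale central limit theorem shows that $E_L$ converges in law to $A_L(\mu)x+\Xi_L(\mu)$. Since $w$ is continuous, the portmanteau theorem and Lemma \ref{lem:gauss} give a contradiction. This proves \eqref{eq:block}.

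By \eqref{eq:mom}, we may choose $K\ge R$ so that $\sup_{u\le L}\sqrt N\|m_u-\Phi_u\mu\|$ exceeds $K$ with probability at most $\min_\cK e^{-w}$. With probability at least $e^{-w(\mu)}$, the cloud then stays within $K/\sqrt N$ of the orbit and ends within $R/\sqrt N$ of it. Apply the Markov property at the times $1,1+L,1+2L,\dots$. This gives
$$
J_T(N,K)\le\log2+\frac1\ell\sum_{t=1}^{T+L}\big(v_\ell(\mu_t)+2\big),
$$
which implies the lemma.
\end{proof}

\subsection{Upper Bounds on the Entropy}\label{app:upper}

\begin{lem}\label{lem:frozen}
For every continuous path $(\nu_t)$ in $\cP$, $\KL(p_T^\mu|p_T^\nu)\le C\int_0^T\|\nu_t-\mu_t\|^2dt$.
\end{lem}

\begin{proof}
We use a standard feedback coupling. Lift the equations to $\R^d$. Let $X$ solve \eqref{eq:sde}, let $X_0'=X_0$, and let
$$
dX'_t=a(X_t',\nu_t)dt+\beta(X_t-X_t')dt+b(X'_t,\nu_t)dW_t.
$$
For a large fixed $\beta$, the function $h(t)=\E|X_t-X_t'|^2$ satisfies $h'\le-h+C\|\nu_t-\mu_t\|^2$. Hence
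$$
\int_0^Th(t)dt+\sum_{n=1}^Th(n)\le C\int_0^T\|\nu_t-\mu_t\|^2dt.
$$
By Girsanov's theorem, the law of $X'$ has entropy at most $C\int_0^Th$ relative to the diffusion without feedback. Let $Y$ be the observations of $X$. By (A2), $\KL(G(x,\cdot)|G(x',\cdot))\le C|x-x'|^2$. The chain rule and convexity show that the law of $(X',Y)$ has entropy at most $C\int_0^Th+C\sum_nh(n)$ relative to the state-space model driven by $\nu$. Passing to the marginal of $Y$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:upper}
Let $K\ge1$ and $\vartheta=k/N\le1/2$. In the driven model,
$$
H_T(k,N)\le J_T(N,K)+CK^2\vartheta T.
$$
In the exchangeable model, under (E),
$$
H_T(k,N)\le H_T^{\mathrm{path}}(k,N)\le(1+\sqrt\vartheta)J_T(N-k,K)+CK^2\sqrt\vartheta\,T.
$$
\end{lem}

\begin{proof}
Let $\sE$ be the event defining $J_T(N,K)$. In the driven model, $p_T^{k,N}\ge\PP(\sE)\,\E[(p_T^m)^{\otimes k}|\sE]$. The first bound follows from Jensen's inequality and Lemma \ref{lem:frozen}.

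For the exchangeable model, define a law $\PP'$ as follows. The tagged particles are independent solutions of \eqref{eq:sde}. The others form an independent cloud of size $N-k$, with empirical measure $m'$. Let $\Q$ be $\PP'$ conditioned on $\sup_{t\le T}\|m'_t-\mu_t\|\le K/\sqrt{N-k}$. The conditioning does not change the law of the tagged particles, so $H_T^{\mathrm{path}}\le\KL(\Q|\PP)$.

By (E) and Girsanov's theorem,
$$
\log\frac{d\PP'}{d\PP}=\int_0^Tw_t\cdot dW_t+\frac12\int_0^T|w_t|^2dt.
$$
Here $W$ is a $\PP'$-Brownian motion, and $w^i$ is $b^{-1}$ times the difference between the two drifts of particle $i$. Since $m=\vartheta m^I+(1-\vartheta)m'$,
$$
|w|^2\le Ck\|m-\mu\|^2+CN\|m-m'\|^2\le Ck\vartheta\|m^I-\mu\|^2+Ck\|m'-\mu\|^2.
$$
Thus $\E_\Q|w_t|^2\le CK^2\vartheta$. Applying \eqref{eq:dv} to the exponential martingale of $\vartheta^{-1/2}w$ gives
$$
\E_\Q\int_0^Tw\cdot dW\le\sqrt\vartheta\,\KL(\Q|\PP')+\frac1{2\sqrt\vartheta}\,\E_\Q\int_0^T|w|^2dt.
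$$
To conclude, use $\KL(\Q|\PP)=\KL(\Q|\PP')+\E_\Q\log(d\PP'/d\PP)$ and $\KL(\Q|\PP')=J_T(N-k,K)$.
\end{proof}

\subsection{Lower Bounds on the Entropy}\label{app:lower}

The first lemma bounds the probability that the cloud ends in a prescribed small set.

\begin{lem}\label{lem:volume}
For $\alpha\in(0,\frac12)$ there are $N_\alpha$ and $C_\alpha$ with the following property. Let $N\ge N_\alpha$, $L\in\mathbb{N}$, $\mu\in\cK$ and $\Delta\ge1$, and let $\cS\subset\cP$ be closed with diameter at most $\Delta/\sqrt N$. Start the cloud from any configuration and put
$$
\sE=\Big\{\sup_{u\le L}\|m_u-\Phi_u\mu\|_{1-s}\le N^{-1/3},\ m_L\in\cS\Big\}.
$$
Then $-\log\PP(\sE)\ge(1-\alpha)v_L(\mu)-p_0\log\Delta-C_\alpha(1+LN^{-1/3})$.
\end{lem}

\begin{proof}
We may assume that $\PP(\sE)>0$ and $v_L(\mu)>0$. Write $\nu_u=\Phi_u\mu$ and $\Q=\PP(\cdot|\sE)$. By F\"ollmer's representation of entropy (see \cite{lehec}), there is an adapted process $w=(w^i)_{i\le N}$ such that the $W^i-\int w^idu$ are independent $\Q$-Brownian motions and
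$$
\frac12\E_\Q\int_0^L|w_u|^2du=-\log\PP(\sE).
$$

Let $1\le p\le p_0$ and take smooth $f^1,\dots,f^p$ that are orthonormal in $\sH^s$. Put $F_u=(V^\mu_{u,L}f^j)_{j\le p}$, and let $\mathsf{M}_u$ be the Gram matrix of this family in $\sH^s$. Assume that $\det\mathsf{M}_0>0$. Then every $\mathsf{M}_u$ is invertible, because $F_0=V^\mu_{0,u}F_u$. Define
$$
z_u=\sqrt N\langle m_u-\nu_u,F_u\rangle\in\R^p,\qquad\Sigma_u=\mathrm{Cov}_\Q(z_u)+\alpha c_0\mathsf{M}_u.
$$
By \eqref{eq:ito}, $\Sigma_u$ is absolutely continuous. At a fixed time $u$, set
$$
\phi=\Sigma_u^{-1/2}F_u,\qquad y=\Sigma_u^{-1/2}(z_u-\E_\Q z_u),\qquad\psi=\sum_jy_j\phi^j.
$$
Since $\E_\Q[yy^\top]\le\mathrm{Id}$, every deterministic non-negative quadratic form $\mathsf{q}$ satisfies $\E_\Q\mathsf{q}(\psi)\le\sum_j\mathsf{q}(\phi^j)$. For almost every $u$, \eqref{eq:ito} gives
\begin{align*}
\frac12\frac{d}{du}\log\det\Sigma_u={}&\sqrt N\,\E_\Q R_u(\psi)+\E_\Q\frac1{\sqrt N}\sum_i\nabla\psi(X_u^i)^\top b(X^i_u,m_u)w_u^i\\
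&+\frac12\sum_j\E_\Q\Gamma_{m_u}(\phi^j)-\alpha c_0\sum_j\big(\phi^j,(\cL_{\nu_u}+\cB_{\nu_u})\phi^j\big)_s.
\end{align*}

Put $\beta_1=\sum_j\Gamma_{\nu_u}(\phi^j)$ and $\beta_2=\sum_j\|\phi^j\|_{s+1}^2$. The expression inside the second expectation is at least $-|w_u|\Gamma_{m_u}(\psi)^{1/2}$. We apply Young's inequality to it, and use \eqref{eq:rem} with $r=s-1$ and \eqref{eq:garding}. The four terms are then bounded below, in order, by
\begin{gather*}
-CN^{-1/6}\sqrt{\beta_2},\qquad
-\frac{\E_\Q|w_u|^2}{2(1-\alpha)}-\frac{1-\alpha}2\big(\beta_1+CN^{-1/3}\beta_2\big),\\
\frac12\big(\beta_1-CN^{-1/3}\beta_2\big),\qquad
\frac\alpha2(c\beta_2-\beta_1).
\end{gather*}
The terms in $\beta_1$ cancel. For $N\ge N_\alpha$, the total coefficient of $\beta_2$ is at least $c\alpha/4$. Minimizing over $\beta_2$ yields
$$
\frac12\frac{d}{du}\log\det\Sigma_u\ge-\frac{\E_\Q|w_u|^2}{2(1-\alpha)}-C_\alpha N^{-1/3}.
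$$

We have $\Sigma_0=\alpha c_0\mathsf{M}_0$. Since $m_L\in\cS$ under $\Q$, we also have $\Sigma_L\le(\Delta^2+\alpha c_0)\mathrm{Id}$. Integration gives
$$
\frac{-\log\PP(\sE)}{1-\alpha}\ge\frac12\log\det\mathsf{M}_0-p_0\log\Delta-C_\alpha(1+LN^{-1/3}).
$$
The supremum of $\frac12\log\det\mathsf{M}_0$ over $p\le p_0$ and over the smooth orthonormal families is $v_L(\mu)$.
\end{proof}

To apply this we need a small target set. The next lemma will provide one, by showing that a perturbation that has started to grow must continue to grow. It is a version of the basic step in the avalanche principle \cite{gs}.

For $\varkappa>1$, call a pair $(A,A')$ of compact operators \emph{$\varkappa$-regular} if there is $p\ge0$ such that
$$
\sigma_{p+1}(A),\sigma_{p+1}(A')<\varkappa,\qquad
\sigma_p(A),\sigma_p(A')>\varkappa^6,\qquad
\|\wedge^p(A'A)\|>\varkappa^{-1}\|\wedge^pA'\|\,\|\wedge^pA\|.
$$
For $p=0$ only the first condition is required. Regularity is an open condition.

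\begin{lem}\label{lem:grow}
Let $\varkappa\ge10$ and let $(A,A')$ be $\varkappa$-regular. If $y=Ax+h$ and $\|y\|\ge\varkappa^3(\|x\|+\|h\|)$, then $\|A'y\|\ge\varkappa^4\|y\|$.
\end{lem}

\begin{proof}
Let $U$ be the span of the first $p$ left singular vectors of $A$. Then
$$
\mathrm{dist}(y,U)\le\varkappa\|x\|+\|h\|\le\varkappa^{-2}\|y\|.
$$
If $p=0$, this forces $y=0$. Otherwise let $P$ be the orthogonal projection onto the span of the first $p$ right singular vectors of $A'$. After normalization, each of $\wedge^pA$ and $\wedge^pA'$ is within $\varkappa^{-5}$ of its leading rank-one part. The product of these two parts has norm $|\det(P|_U)|$. Hence
$$
|\det(P|_U)|\ge\varkappa^{-1}-2\varkappa^{-5}\ge(2\varkappa)^{-1}.
$$
All singular values of $P|_U$ are at most one, so each is at least $(2\varkappa)^{-1}$. It follows that
$$
\|Py\|\ge\big((2\varkappa)^{-1}(1-\varkappa^{-2})-\varkappa^{-2}\big)\|y\|\ge(4\varkappa)^{-1}\|y\|.
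$$
Finally, $\|A'y\|\ge\varkappa^6\|Py\|$.
\end{proof}

\begin{lem}\label{lem:lower}
Let $\rho_{T_j}\to\rho$ and $\gamma>0$. Suppose that probabilities $\Q=\Q_{N,T}$, with $\mathcal{H}_{N,T}=\KL(\Q|\PP)$, satisfy
\begin{equation}\label{eq:track}
\E_\Q\sum_{t=1}^T\|e_t\|^2\le C+CN^{-\gamma}(\mathcal{H}_{N,T}+T).
\end{equation}
Then $\liminf_N\liminf_j\mathcal{H}_{N,T_j}/T_j\ge\Lambda(\rho)$.
\end{lem}

\begin{proof}
It suffices to consider pairs $(N,T)$ with $\mathcal{H}_{N,T}\le(\Lambda(\rho)+1)T$.

\emph{Step 1: parameters.} Fix $\alpha\in(0,\frac12)$. At most $p_0$ exponents are positive. So there is $\delta\in(0,\alpha)$ such that the invariant set on which no exponent lies in $(0,6\delta]$ has $\rho$-measure greater than $1-\alpha$. For a small $\varepsilon>0$, put
$$
n_1=\lceil1/\alpha\rceil,\quad n=n_1+\lceil1/(\delta\varepsilon)\rceil,\quad
\tau=\lceil\varepsilon\log N\rceil,\quad L=n_1\tau,\quad\varkappa=e^{\delta\tau}.
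$$
Also put $r=N^{-\gamma/3}$ and $\varsigma=N^{-1/2}\log N$.

Let $C_1$ be at least the constant in Lemma \ref{lem:flow}(ii)-(iii). By Lemma \ref{lem:noise}(ii), we can also choose it so that, for integers $t\ge0$ and $\ell\ge1$,
\begin{equation}\label{eq:pseudo}
\sup_{u\le\ell}\|m_{t+u}-\Phi_um_t\|_{1-s}\le e^{C_1\ell}\max_{t\le i<t+\ell}\zeta_i.
\end{equation}
Fix $\varepsilon$ so small that $e^{C_1L}r\le1$ and $e^{C_1L}\varsigma\le N^{-1/3}$ for all large $N$. The integers $n_1$ and $n$ do not depend on $N$.

\emph{Step 2: good times.} Let $\mathcal{O}_N$ be the open set of $\mu$ for which the pair
$$
\big(A_\tau(\Phi_{i\tau}\mu),\,A_\tau(\Phi_{(i+1)\tau}\mu)\big)
$$
is $\varkappa$-regular for every $0\le i\le n-2$. By invariance, for fixed $i$ and $l$, both $\tau^{-1}\log\sigma_l(A_\tau(\Phi_{i\tau}\mu))$ and $(2\tau)^{-1}\log\sigma_l(A_{2\tau}(\Phi_{i\tau}\mu))$ converge to $\lambda_l(\mu)$ in $\rho$-probability. On the invariant set of Step 1, take $p$ to be the number of positive exponents. We find that $\rho(\mathcal{O}_N)\ge1-2\alpha$ for large $N$. Call $t\in\mathbb{N}$ \emph{good} if $\mu_t\in\mathcal{O}_N$. By the portmanteau theorem, the good times have lower density at least $1-2\alpha$ along $(T_j)$.

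\emph{Step 3: a small target.} Fix a good $t$. Call $\nu_0,\dots,\nu_n\in\cP$ \emph{admissible} if
$$
\|\nu_i-\mu_{t+i\tau}\|\le r\quad(i\le n),\qquad\|\nu_{i+1}-\Phi_\tau\nu_i\|\le e^{C_1\tau}\varsigma\quad(i<n).
$$
Let $\cS_t(\nu)$ be the set of values of $\nu_{n_1}$ among admissible sequences with $\nu_0=\nu$. This set-valued map has a closed graph. We claim that, for large $N$,
\begin{equation}\label{eq:diam}
\mathrm{diam}\,\cS_t(\nu)\le e^{C\alpha L}/\sqrt N,
\end{equation}
where $C$ does not depend on $\alpha$.

Let $(x_i)$ be the difference of two admissible sequences starting at $\nu$. Put $B=2e^{C_1\tau}\varsigma$ and $a_i=\|x_i\|+B$. By Lemma \ref{lem:flow}(iii),
$$
x_{i+1}=A_\tau(\mu_{t+i\tau})x_i+h_i,\qquad\|h_i\|\le a_i.
$$
Suppose that $a_{i+1}\ge3\varkappa^3a_i$ for some $i\le n-2$. Then
$$
\|x_{i+1}\|\ge2\varkappa^3a_i\ge\varkappa^3(\|x_i\|+\|h_i\|),\qquad\|x_{i+1}\|\ge a_{i+1}/2.
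$$
Lemma \ref{lem:grow} gives $a_{i+2}\ge(\varkappa^4/2-1)a_{i+1}\ge3\varkappa^3a_{i+1}$, so the growth continues up to index $n$. If it started at some $i<n_1$, we would get $a_n\ge B\varkappa^{3(n-n_1)}\ge N^{5/2}$. This contradicts $a_n\le2r+B$. Therefore $a_{n_1}\le B(3\varkappa^3)^{n_1}$. Since $\tau\le\alpha L$ and $\delta<\alpha$, this proves \eqref{eq:diam}.

\emph{Step 4: the cost of one block.} For good $t$, define the $\cF_{t+L}$-measurable event
$$
\sE_t=\Big\{\sup_{u\le L}\|m_{t+u}-\Phi_um_t\|_{1-s}\le N^{-1/3},\ m_{t+L}\in\cS_t(m_t)\Big\}.
$$
It can occur only if $\|e_t\|\le r$. In that case, Lemma \ref{lem:flow} gives
$$
v_{L-1}(\Phi_1m_t)\ge v_L(m_t)-C\ge v_L(\mu_t)-C.
$$
Condition on $\cF_{t+1}$ and apply Lemma \ref{lem:volume} on $[t+1,t+L]$, with reference law $\Phi_1m_t\in\cK$. By \eqref{eq:diam}, for large $N$,
$$
\PP(\sE_t|\cF_t)\le e^{-\omega_t},\qquad\omega_t:=\big((1-\alpha)v_L(\mu_t)-C\alpha L\big)^+\le CL.
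$$
Hence $\E[\exp(\omega_t1_{\sE_t})|\cF_t]\le2$. Apply \eqref{eq:dv} to the sum of the variables $\omega_t1_{\sE_t}$ over the good times in one residue class modulo $L$. Adding the $L$ resulting inequalities gives
\begin{equation}\label{eq:sum}
L\,\mathcal{H}_{N,T}\ge\sum_{t\le T-n\tau,\ t\text{ good}}\omega_t\,\Q(\sE_t)-T\log2.
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:pseudo}, $\sE_t$ occurs if $\|e_i\|\le r$ for $t\le i\le t+n\tau$ and $\zeta_i\le\varsigma$ for $t\le i<t+n\tau$. Markov's inequality, \eqref{eq:track} and Lemma \ref{lem:noise}(i) give
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T-n\tau,\ t\text{ good}}\Q(\sE_t^c)\le Cn\tau\big(N^{-\gamma/3}+(\log N)^{-2}\big).
$$
The right-hand side tends to zero as $N\to\infty$. Divide \eqref{eq:sum} by $LT$ and let $T=T_j\to\infty$. Using Step 2, the continuity of $v_L$ and $v_L\le CL$, we obtain
$$
\liminf_j\frac{\mathcal{H}_{N,T_j}}{T_j}\ge\min\Big\{\Lambda(\rho)+1,\ (1-\alpha)\frac{\rho(v_L)}L-C\alpha-o(1)\Big\},
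$$
where $o(1)$ refers to $N\to\infty$. By \eqref{eq:Lambda}, $\rho(v_L)/L\ge\Lambda(\rho)$. Let $N\to\infty$ and then $\alpha\to0$.
\end{proof}

It remains to show that the data force \eqref{eq:track}. The argument uses finitely many determining functionals, in the manner of \cite{fp}.

\begin{lem}\label{lem:data}
In either model, let $d\Q/d\PP$ be the density of $(p_T^\mu)^{\otimes k}$ with respect to $p_T^{k,N}$, evaluated at the observations. Then $\KL(\Q|\PP)=H_T(k,N)$ and
$$
\E_\Q\sum_{t=1}^T\|e_t\|^2\le C+C\,\frac{H_T(k,N)+T}k.
$$
\end{lem}

\begin{proof}
The first assertion is immediate. We next show that, for each $\delta>0$, there is a bounded function $g$ on $\mathsf{Y}$, with finitely many components, such that
\begin{equation}\label{eq:ehrling}
\|h\|\le\delta\|h\|_0+|\langle h,Gg\rangle|,\qquad h\in\sH^0.
\end{equation}
The set $\{\|h\|=1,\ \|h\|_0\le1/\delta\}$ is compact in $\sH^{-s}$. Each of its elements is a non-zero signed measure of mass zero. By (A3), some bounded scalar $g$ then satisfies $|\langle h,Gg\rangle|>1$. This condition is open, because $Gg$ is smooth. A finite subcover and homogeneity give \eqref{eq:ehrling}.

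Apply \eqref{eq:ehrling} to $h=e_{n+1}-Z_{n,n+1}$, with $n\ge1$. For a small fixed $\delta$, Lemma \ref{lem:noise}(iii) gives
$$
\|e_{n+1}\|\le\tfrac12\|e_n\|+C\zeta_n+|\langle e_{n+1},Gg\rangle|.
$$
Consequently
\begin{equation}\label{eq:squeeze}
\sum_{n=1}^T\|e_n\|^2\le C+C\sum_{n<T}\zeta_n^2+C\sum_{n=1}^T|\langle e_n,Gg\rangle|^2.
\end{equation}

Let $\overline g_n=k^{-1}\sum_{i\in I}g(Y_n^i)$, and decompose
$$
\langle e_n,Gg\rangle=\langle m_n-m_n^I,Gg\rangle+\big[m_n^I(Gg)-\overline g_n\big]+\big[\overline g_n-\mu_n(Gg)\big].
$$
For the first term, note that
$$
m_{n+1}-m^I_{n+1}=(m_n-m_n^I)P^m_{n,n+1}+Z_{n,n+1}-Z^I_{n,n+1}.
$$
By (P2), $\sum_{n\le T}\|m_n-m_n^I\|^2\le C+C\sum_{n<T}(\zeta_n+\zeta_n^I)^2$, and Lemma \ref{lem:noise}(i) applies.

Under $\PP$, and given the particles, the second term is an average of $k$ bounded, centered and independent variables. These averages are also conditionally independent over $n$. By Hoeffding's inequality and \eqref{eq:dv}, the $\Q$-expectation of the sum of their squares is at most $C(H_T(k,N)+T)/k$.

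Under $\Q$, the $Y_n^i$, $i\in I$, are independent with law $\mu_nG$. So the third term has second moment at most $C/k$. Insert these bounds in \eqref{eq:squeeze} and use $k\le N$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:tube} and Corollary \ref{cor:iff}}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Fix $\ell$ and take $K$ from Lemma \ref{lem:follow}. Since $k_N/N\to0$, Lemmata \ref{lem:follow} and \ref{lem:upper} bound the iterated upper limit by $(\rho(v_\ell)+2)/\ell$. Let $\ell\to\infty$ and use \eqref{eq:Lambda}.

If $k_N\ge N^\gamma$, the measures in Lemma \ref{lem:data} satisfy \eqref{eq:track}, and Lemma \ref{lem:lower} gives the matching lower bound.

For $H^{\mathrm{path}}$, the upper bound again follows from Lemmata \ref{lem:follow} and \ref{lem:upper}. For the lower bound, use $H_T^{\mathrm{path}}\ge H_T$ with wrapped Gaussian observations.
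\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:tube}]
For each $K$ we have $r_N\ge K/\sqrt N$ when $N$ is large. So Lemma \ref{lem:follow} gives the lower bound on the probability. For the upper bound, let $\Q$ be $\PP$ conditioned on the event in the theorem. Its entropy is minus the logarithm of the probability of that event. It satisfies \eqref{eq:track}, so Lemma \ref{lem:lower} applies.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:iff}]
Clearly (ii) implies (iii), and (iii) implies (i) by \eqref{eq:pesin}.

Assume (i) and let $\varepsilon>0$. On the compact set of limit points of $(\rho_T)$, the continuous functions $\rho\mapsto2^{-i}\rho(v_{2^i})$ decrease to zero. By Dini's theorem there is $\ell$ with $\limsup_T(\rho_T(v_\ell)+2)/\ell<\varepsilon$. Lemmata \ref{lem:follow} and \ref{lem:upper} then give $T_0$ such that
$$
\limsup_N\sup_{T\ge T_0}H_T(k_N,N)/T\le\varepsilon.
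$$
For $T\le T_0$, Lemma \ref{lem:noise} and Markov's inequality show that $\sup_NJ_T(N,K)\to0$ as $K\to\infty$. Hence $H_T(k_N,N)\to0$ by Lemma \ref{lem:upper}. The same proof applies to $H^{\mathrm{path}}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}

We pass from forecasts to filters by an argument of the kind used in filter stability \cite{coc,vh}. Let $\eta_t$, $\eta_t^m$ and $\overline{\eta}_t^N$ be the predictors corresponding to the three filters. They are mixtures of unit-time kernels. By (P1), they all lie in a fixed subset of $\cP$ that is compact in total variation. By (A3) and compactness, for each $\delta>0$ there is $C_\delta$ such that, on this set,
$$
\|\eta-\eta'\|_\TV\le\delta+C_\delta\KL(\eta G|\eta'G).
$$
By (A2), the Bayes update and its inverse are Lipschitz in total variation, uniformly in the observation. The chain rule for relative entropy and Lemma \ref{lem:frozen} now give
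\begin{equation}\label{eq:filt}
\mathcal{E}_T(\overline{\pi}^N)\le C\delta+C_\delta\frac{H_T(1,N)}T,\qquad
\mathcal{E}_T(\pi^m)\le C\delta+\frac{C_\delta}T\int_0^T\E\|e_t\|^2dt.
\end{equation}
Part (b) follows from the first inequality and Corollary \ref{cor:iff}.

For (a), call an array $U_{N,t}\ge0$ \emph{negligible} if $\lim_N\limsup_TT^{-1}\sum_{t\le T}\E U_{N,t}=0$. The law of $m_t$ converges to $\Pi_N$. So $\|e_t\|$ is negligible exactly when
$$
\lim_N\limsup_T\iint\|\nu-\mu\|\,\Pi_N(d\nu)\rho_T(d\mu)=0.
$$
By passing to limit points, this holds if and only if $\Pi_N$ and $\rho_T$ converge to a common Dirac mass. It therefore suffices to show that $\|e_t\|$ is negligible if and only if $\|\pi_t^m-\pi_t\|_\TV$ is. One direction follows from \eqref{eq:filt} and Lemma \ref{lem:noise}(ii).

Conversely, suppose that $\|\pi_t^m-\pi_t\|_\TV$ is negligible. Then so is $\|\eta_t^m-\eta_t\|_\TV$. We show by induction on $n$ that
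$$
U^{(n)}_t=\|\pi_t^mP^m_{t,t+n}-\pi_tP^\mu_{t,t+n}\|_\TV
$$
is negligible. For $\nu=m$ and for $\nu=\mu$, averaging over the next observation gives
$$
\pi_t^\nu P^\nu_{t,t+n+1}=\int\pi_{t+1}^\nu P^\nu_{t+1,t+n+1}\;\eta_{t+1}^\nu G(dy_{t+1}).
$$
The cloud is independent of the data. So $\eta_{t+1}G$ is the conditional law of $Y_{t+1}$ given $Y_{1:t}$ and the whole cloud. It follows that
$$
\E U_t^{(n+1)}\le\E U_{t+1}^{(n)}+C\,\E\|\eta_{t+1}^m-\eta_{t+1}\|_\TV,
$$
which completes the induction. Finally, (P2) and Lemma \ref{lem:noise}(i) give
$$
\|\pi_tP^\mu_{t,t+n}-\mu_{t+n}\|\le Ce^{-cn},\qquad
\E\|\pi_t^mP^m_{t,t+n}-m_{t+n}\|\le Ce^{-cn}+CN^{-1/2}.
$$
Thus $\E\|e_{t+n}\|\le C\E U_t^{(n)}+Ce^{-cn}+CN^{-1/2}$. Since $n$ is arbitrary, $\|e_t\|$ is negligible. \qed

\end{document}
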